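# Minimax-Optimal Byzantine-resilient Decentralized Learning in Polynomial Time on Unknown Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Bajwa showed that the nodes of a sufficiently redundant directed network can agree on a near-minimizer of a convex statistical risk despite Byzantine failures. Their error bound grows polynomially with the dimension $P$, and it is proved for an inner loop of unbounded length. This paper gives an algorithm for the same networks that needs no knowledge of the topology, runs in polynomial time, and uses a number of rounds independent of $P$ and of the local sample size $N$. For smooth convex losses its excess risk is of order $\max\{N^{-1/2},\min\{(P/N^3)^{1/5},N^{-1/3}\}\}$, even if the Byzantine nodes know all the data. The network size enters this bound only through a logarithm. A lower bound shows that, on every fixed network, the dependence on sample size, dimension and smoothness is optimal up to a constant factor.

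**Index Terms:** Byzantine failure, consensus, decentralized learning, minimax rate, network coding, stochastic convex optimization.

## I. Introduction

In decentralized learning, each of $M$ nodes holds $N$ samples from an unknown distribution. By exchanging messages with their neighbors, the nodes must settle on one model in $\mathbb R^P$ with small statistical risk. The task is harder when up to $b$ nodes are Byzantine and may send anything.

The requirement of a common model is what gives these nodes their power. An isolated node can learn a convex Lipschitz loss at rate $N^{-1/2}$ in any dimension [1]. To agree with the others, it must let their messages move its model, and an adversary can then push the model toward points at which the training data are misleading. This paper determines how much accuracy must be lost in this way, and attains that limit efficiently without a server.

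### A. Related Works

Our starting point is the ByRDiE algorithm of Yang and Bajwa [2]. Their main result [2, Theorem 4] bounds the excess risk under a condition on the reduced graphs of the network. Let $J'$ be the set of nonfaulty nodes. For small $\epsilon$, the probability bound in that theorem is positive only if
$$\epsilon\gtrsim P\sqrt{\bar a^2(|J'|+P)/N}\ \ge\ P\sqrt{(1+P/M)/N}.$$
Here $\bar a^2\in[1/|J'|,1]$ depends on the execution, and the loss constants and the $\ell_\infty$-radius of the domain are held fixed. BRIDGE [3] replaces coordinate descent by gradient descent and obtains comparable rates for strongly convex losses. Other decentralized methods use a graph condition that grows with $P$ [4] or a spectral condition [5].

More is known when one machine hears from all nodes. The analyses in [6], [7] control gradients uniformly over the domain. Under our assumptions their bounds contain a term of order at least $\sqrt{P/(MN)}$. The rates of [8] are dimension-free, but they rely on fresh samples that the adversary cannot foresee. The stability bounds of [9] concern particular robust gradient methods. Even without failures, the worst empirical risk minimizer has excess risk $\tilde\Theta(N^{-1/2}+P/N)$ for $P\le N$ [10], [11].

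Our arguments draw on several earlier ideas.

- Stability of regularized Gibbs distributions is used in [12], and priors fitted to part of the sample in [13].
- The use of nonnegative Bregman divergences in a Chernoff bound comes from [11]. The comparison of half-space masses with the Cramér transform is related to [14].
- Linear relaying in the presence of adversaries goes back to [15]–[17].
- Our consensus step combines the amortized midpoint rule [18] with the propagation argument of [19].
- The lower bound combines Feldman's unseen constraints [10] with a fingerprinting correlation [20], [21].

### B. Our Contributions

Scale the domain radius and the gradient bound to one, and let $L$ be the smoothness constant. Define
$$\rho(n):=\min\Big\{\Big(\frac Ln\Big)^{1/3},\ n^{-1/4},\ \Big(\frac{LP}{n^3}\Big)^{1/5},\ \Big(\frac{P}{n^{5/2}}\Big)^{1/4}\Big\},\qquad R(n):=\max\{n^{-1/2},\rho(n)\}.\tag{1}$$

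Our main result, Theorem 2, is an algorithm with excess risk $O(R(N/\log(2M/\delta)))$ at confidence $1-\delta$ on every network admitted in [2]. Its running time is polynomial in $M$, $N$ and $P$, and its communication is nearly linear in $P$. Theorem 3 shows that no algorithm can do better than order $R(M^2N)$, even with unlimited resources and knowledge of the network. The rate has three regimes:

| | $P\le\sqrt N$ | intermediate $P$ | large $P$ |
|---|---|---|---|
| $L=1$ | $N^{-1/2}$ | $(P/N^3)^{1/5}$ | $N^{-1/3}$ for $P\ge N^{4/3}$ |
| $L\to\infty$ | $N^{-1/2}$ | $(P/N^{5/2})^{1/4}$ | $N^{-1/4}$ for $P\ge N^{3/2}$ |

In the $\ell_\infty$ scaling of [2] and on a fixed network, our bound is $O(\sqrt{P/N}+(P^4/N^3)^{1/5})$, compared with $P^{3/2}/\sqrt N$ there.

Two ingredients make the algorithm efficient. The first is a polynomial-time test by which one node certifies a model at the optimal accuracy, even if the model was chosen with knowledge of that node's data. The second is a proof that, under the reduced graph condition, linear relaying delivers the proposals of one nonfaulty node to all nonfaulty nodes.

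### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{KL}$ for relative entropy and $\mathsf W$ for the 1-Wasserstein distance. A density and its measure share a symbol. Section II sets up the problem, Section III presents the algorithm and its guarantees, and Section IV concludes. The longer proofs are in the appendices.

## II. Problem Formulation

The network is a static directed graph on $J=\{1,\dots,M\}$ and operates in synchronous rounds. Node $j$ hears its in-neighbors $\mathcal N_j$. Each nonfaulty node holds $N$ samples, and all these samples are drawn independently from a distribution $\mathcal D$.

For a loss $f(w,z)$, let $F(w):=\mathbb E f(w,z)$, and let $F_S$ be the average loss on a sample $S$. Let $W$ be the closed ball of radius $D$ about the origin.

**Assumption 1.** Each $f(\cdot,z)$ is convex on $\mathbb R^P$ and has an $L$-Lipschitz gradient.

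**Assumption 2.** The ball $W$ contains a global minimizer $w^*$ of $F$, and $\|\nabla f(w,z)\|\le G$ on $W$.

No strict convexity is required. We take $D=G=1$ from now on. In general units, replace $L$ by $LD/G$ and multiply risks by $GD$. The excess risk is $\Delta(w):=F(w)-F(w^*)$.

### A. Byzantine Failure Model

An unknown set $J\setminus J'$ of at most $b$ nodes is Byzantine. As in [2], nodes communicate by broadcast, so all out-neighbors of a node receive the same message in a round. Section III-E removes this restriction. Byzantine messages may depend on $\mathcal D$, on all samples and on all random choices of all nodes.

**Definition 1.** A *reduced graph* is obtained by deleting the Byzantine nodes and then at most $b$ incoming edges at each remaining node.

**Assumption 3.** Every reduced graph has a node with a directed path to all its other nodes.

This follows from [2, Assumption 3], which asks for $b+1$ such nodes.

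Call a nonempty set $X\subseteq J'$ *cohesive* if each member has at most $b$ in-neighbors in $J'\setminus X$. **Any two cohesive sets intersect.** Otherwise we could delete all edges entering either set and obtain a reduced graph in which no node reaches both.

### B. Problem Statement

Given $\delta,\eta\in(0,1)$, each nonfaulty node must output a point $w_j\in W$. With probability at least $1-\delta$, these points should be within $\eta$ of one another and have small excess risk. The nodes know the loss and the parameters $M,b,N,P,L,\delta,\eta$. They need neither identifiers nor any further information about the graph.

## III. Byzantine-resilient Decentralized Learning by Verified Proposals

The algorithm has four stages: propose, relay, verify and agree. We call it PRoVA.

### A. Algorithmic Details

Let $k:=\lceil4\log(6M/\delta)\rceil$ and $m:=\lfloor N/(3k)\rfloor$. If $m=0$, all nodes output $0$. Otherwise set
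$$\epsilon:=R(m),\quad\theta:=\frac1{\epsilon\sqrt m},\quad\kappa:=1+P\theta^2,\quad a:=\frac\kappa{\theta^2},\quad\beta:=\frac a\epsilon,\quad\Lambda:=\frac{250\kappa}\epsilon.$$

A block $S$ of $m$ samples defines the Gibbs probability density
$$q_S(w)\propto\exp\big(-\beta F_S(w)-\tfrac a2\|w\|^2\big),\qquad w\in W.$$
A pair of blocks $(S,S')$ defines a log-concave density $u$ of mass at most one and a nonnegative *score* $\sigma$:
$$u(w):=q_S(w)\exp\Big(-\frac\kappa\epsilon\big(F_{S'}(w)-\min_WF_{S'}\big)\Big),\qquad
\sigma(x):=\max_{\|\xi\|\le\Lambda}\Big[-\log\int_We^{\langle\xi,w-x\rangle}u(w)\,dw\Big].$$
Informally, $x$ has a low score if it is close to the mean of a distribution that is near $q_S$ and performs well on $S'$.

A *candidate* is a point of $W$ on the grid of spacing $1/(2\Lambda\sqrt P)$. Put
$$T:=(b+2)M,\qquad d:=M(T+1),\qquad K:=Mdk.$$
Let $\mathbb F$ be the smallest field of characteristic two that has at least $4Md/\delta$ elements and can encode $k$ candidates, coordinate by coordinate, in one element.

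Each node forms $3k$ disjoint blocks of its data, arranged as $k$ proposal blocks and $k$ test pairs. Missing or malformed messages are read as zero.

**Algorithm 1 (PRoVA at node $j$).**

1. *Propose.* For each proposal block $S$, compute a candidate within $1/\Lambda$ of the mean of $q_S$. Encode the $k$ candidates as $y_j\in\mathbb F$.

2. *Relay.* In round $0$, broadcast the packet $(1,y_j,\dots,y_j^d)\in\mathbb F^{d+1}$. In each round $1,\dots,T$, broadcast a linear combination of all packets sent or heard so far, with fresh uniform coefficients from $\mathbb F$. At most $d$ packets are sent or heard in total, so some nonzero $(c_0,\dots,c_d)$ is orthogonal to all of them. List the candidates encoded by the roots of $\sum_lc_ly^l$.

3. *Verify.* Estimate the score of each listed candidate on each test pair to within $4\kappa$. Accept the candidate if more than half of the estimates are at most $200\kappa$. Set $\alpha_j(x):=1$ for accepted candidates and $\alpha_j(x):=0$ for all others.

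4. *Agree.* In each epoch $r=1,2,\dots$, initialize $\alpha_j^+=\alpha_j^-=\alpha_j$. For $M$ rounds, broadcast both vectors and update every entry by
$$\alpha_j^+\leftarrow\max\{\alpha_j^+,\ (b+1)\text{-th largest received }\alpha^+\},$$
$$\alpha_j^-\leftarrow\min\{\alpha_j^-,\ (b+1)\text{-th smallest received }\alpha^-\}.$$
A node with at most $b$ in-neighbors makes no update. End the epoch with
$$\alpha_j\leftarrow\frac{\alpha_j^++\alpha_j^-}2,\qquad w_j^r:=\frac{\sum_x\alpha_j(x)\,x}{\sum_x\alpha_j(x)},$$
taking $w_j^r=0$ if all weights vanish.

Weight vectors are sent in sparse form. In epoch $r$, a well-formed vector has at most $K$ nonzero entries, each a multiple of $2^{-(r-1)}$ in $[0,1]$.

### B. Theoretical Guarantees: Consensus

A node cannot tell which entries of its list are forged. It suffices that all lists share the proposals of one nonfaulty node.

**Lemma 1.** *Under Assumption 3 there is a node $s\in J'$, determined by the graph and $J'$, with the following property. With probability at least $1-\delta/4$ over the relay coefficients, and whatever the Byzantine nodes broadcast, every nonfaulty node lists all $k$ proposals of $s$.*

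**Lemma 2.** *Under Assumption 3, fix a candidate and let $I$ be the smallest interval containing its nonfaulty weights at the start of an epoch. All nonfaulty values for this candidate stay in $I$ during the epoch. At its end, the nonfaulty weights lie in an interval of half the length of $I$.*

Both lemmas are proved in Appendix A.

**Theorem 1 (Consensus Rate).** *Let Assumption 3 hold, and suppose some candidate is accepted by every nonfaulty node. Then, for all $r\ge1$ and $i,j\in J'$, the point $w_j^r$ is a convex combination of candidates accepted by nonfaulty nodes, and*
$$\|w_i^r-w_j^r\|\le2K\,2^{-r}.$$

*Proof.* Each node lists at most $dk$ candidates, so at most $K$ are accepted by nonfaulty nodes. By Lemma 2, all other weights remain zero. In particular, nonfaulty messages are always well formed. The commonly accepted candidate keeps weight one, so $\sum_x\alpha_i(x)\ge1$. Now use $|\alpha_i(x)-\alpha_j(x)|\le2^{-r}$ in
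$$w_i^r-w_j^r=\frac{\sum_x(\alpha_i(x)-\alpha_j(x))(x-w_j^r)}{\sum_x\alpha_i(x)}.\qquad\blacksquare$$

### C. Theoretical Guarantees: Statistical and Algorithmic Convergence

Let $q$ be the Gibbs density with $F$ in place of $F_S$. Call a block $S$ *typical* if $\mathrm{KL}(q_S\|q)\le4\kappa$. The next three lemmas use Assumptions 1 and 2.

**Lemma 3.** *A block is typical with probability at least $1/2$. Fix a typical block and let $\bar x$ be the mean of its Gibbs density. With probability at least $0.9$, an independent test pair gives $\sigma(x)\le190\kappa$ for all $x$ with $\|x-\bar x\|\le1/\Lambda$.*

**Lemma 4.** *There is an absolute constant $c_0$ such that, with probability at least $0.9$, a test pair gives $\sigma(x)\ge248\kappa$ simultaneously for all $x\in W$ with $\Delta(x)>(c_0+1)\epsilon$.*

**Lemma 5.** *Each proposal and each score estimate can be computed with $\mathrm{poly}(N,P,\log(2M/\delta))$ arithmetic operations and evaluations of $f$ and $\nabla f$. With probability at least $1-\delta/4$, the stated accuracies hold for all nonfaulty nodes, all blocks and all candidates at once.*

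These lemmas are proved in Appendices B, C and D. Lemmas 4 and 5 are uniform in $x$, so they apply to candidates chosen by an omniscient adversary.

**Theorem 2 (Convergence of PRoVA).** *Let Assumptions 1–3 hold, and stop PRoVA after $\bar r:=\lceil\log_2(2K/\eta)\rceil$ epochs. With probability at least $1-\delta$, whatever the Byzantine nodes do, all $i,j\in J'$ satisfy*
$$\Delta(w_j^{\bar r})\le C\,R\Big(\frac N{\log(2M/\delta)}\Big)\qquad\text{and}\qquad\|w_i^{\bar r}-w_j^{\bar r}\|\le\eta,$$
*where $C$ is an absolute constant. The algorithm uses $O(M(b+\log(Mk/\eta)))$ rounds. Each node sends $P\cdot\mathrm{poly}(M,\log\frac{2NP}{\delta\eta})$ bits and performs $\mathrm{poly}(M,N,P,\log\frac2{\delta\eta})$ operations.*

*Proof.* If $m=0$, the risk bound follows from $\Delta(0)\le1$ and $R(n)\ge n^{-1/2}$. Let $m\ge1$, and take $s$ from Lemma 1.

Except with probability $2^{-k}\le\delta/6$, node $s$ has a typical proposal block. Condition on its proposal blocks and fix a typical one. All test pairs are independent of these blocks. By Hoeffding's inequality, the probability that at least half of a given node's pairs violate the conclusion of Lemma 3 is at most $e^{-0.32k}\le\delta/(6M)$. The same bound holds for Lemma 4. Adding the exceptional events of Lemmas 1 and 5 gives a total failure probability of at most $\delta$.

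Outside these events, every nonfaulty node lists and accepts the typical proposal of $s$, and none accepts a candidate with $\Delta>(c_0+1)\epsilon$. Theorem 1 and the convexity of $\Delta$ give agreement and $\Delta(w_j^{\bar r})\le(c_0+1)R(m)$. The risk bound follows because $m\ge N/(6k)$, $R$ is nonincreasing, and $R(n/c)\le c^{5/8}R(n)$ for $c\ge1$.

There are $T+1+M\bar r$ rounds. Since $\Lambda\le250(P+1)\sqrt m$, a candidate occupies $O(P\log(2NP))$ bits. A message contains either $d+1$ field elements or at most $2K$ weighted candidates. Linear algebra and root finding over $\mathbb F$ take time polynomial in $d$ and $\log|\mathbb F|$ [22]. Lemma 5 covers the remaining computation. $\blacksquare$

### D. Theoretical Guarantees: Optimality

**Theorem 3 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $M\ge3$, $b\ge1$, $L\ge1$ and $N,P\ge1$. For every network and every algorithm with outputs in $W$, there are a problem satisfying Assumptions 1 and 2 and an attack by one node such that, with probability at least $1/(2M)$,*
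$$\max_{j\in J'}\Delta(w_j)>cR(M^2N)\qquad\text{or}\qquad\max_{i,j\in J'}\|w_i-w_j\|>cR(M^2N).$$
*The attacker follows the algorithm and only forges its own dataset.*

The proof is in Appendix E. Since $R(M^2N)\ge M^{-5/4}R(N)$, Theorems 2 and 3 match. On each fixed network satisfying Assumption 3, for fixed $\delta<1/(2M)$ and $\eta\le cR(M^2N)$, the minimax excess risk is $\Theta(R(N))$ uniformly in $N$, $P$ and $L\ge1$.

Thus consensus costs only a constant factor when $P\lesssim\sqrt N$. When $P\gg\sqrt N$, the best guarantee for a common model is worse than that of a node learning alone.

### E. What if Byzantine Nodes Can Equivocate?

Only Lemma 1 uses the broadcast property. If a faulty node can send different messages to different neighbors, replace the relay stage by flooding. Node $j$ starts with the set $\{y_j\}$. In round $t=1,\dots,M-1$, it broadcasts its set and adds to it every received set of size at most $M^{t-1}$.

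By induction, nonfaulty sets obey the size limit. Assumption 3 provides a node with nonfaulty paths to all of $J'$, so the conclusion of Lemma 1 holds with certainty. The accuracy and agreement guarantees of Theorem 2 therefore hold with $K=M^Mk$. The cost grows by a factor $M^{O(M)}$ and remains polynomial in $N$ and $P$.

## IV. Conclusion

Under the network condition of ByRDiE, the optimal dependence of the excess risk on sample size, dimension and smoothness can be attained in polynomial time without knowledge of the topology. The results are theoretical: the constants are large and we report no experiments. We do not determine the optimal dependence on $M$ for a given graph, nor whether a cost polynomial in $M$ is possible under equivocation.

## Appendix A: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

For $X\subseteq J'$, let $\mathcal N[X]:=X\cup\bigcup_{i\in X}\mathcal N_i$ and $\partial(X):=|\mathcal N[X]|-|X|$. The function $\partial$ is submodular, being a coverage function minus a modular one. Also $\partial(J')\le b$, and every nonempty $X$ with $\partial(X)\le b$ is cohesive. For $j\in J'$ put
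$$\partial_j:=\min\{\partial(X):j\in X\subseteq J'\}\le b.$$

*Choice of $s$.* Among the nonempty subsets of $J'$ that minimize $\partial$, choose an inclusion-minimal one, $X^*$, and fix $s\in X^*$.

Let $Y\ni j$ attain $\partial_j$. Both $X^*$ and $Y$ are cohesive, so they intersect. Since $\partial(X^*\cup Y)\ge\partial(Y)$, submodularity gives $\partial(X^*\cap Y)\le\partial(X^*)$. Minimality forces $X^*\subseteq Y$. Hence $s$ belongs to every set attaining $\partial_j$, for every $j\in J'$.

*The transfer matrix.* Fix $j\in J'$. Form an acyclic graph on the $d$ vertices $J\times\{0,\dots,T\}$, with an edge $(i',t')\to(i,t)$ whenever $i\in J'$, $i'\in\mathcal N[\{i\}]$ and $t'<t$. Label each edge with its relay coefficient. The *inputs* are the vertices with $t=0$ or $i\notin J'$. The *outputs* are $\mathcal N[\{j\}]\times\{0,\dots,T\}$.

By the broadcast property, each vertex carries a single packet. The output packets are obtained from the input packets by a matrix $A$ whose entries are sums, over paths, of products of labels. This matrix does not depend on the contents of the Byzantine packets.

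Let $Z$ be a smallest vertex set meeting all input–output paths. Menger's theorem gives $|Z|$ vertex-disjoint such paths. By Lindström's lemma [23], the corresponding minor of $A$ is a signed sum of the label products of vertex-disjoint path systems. Different systems give different monomials, so this minor is a nonzero polynomial of degree at most $d$. By the Schwartz–Zippel lemma, $\operatorname{rank}A\ge|Z|$ except with probability $d/|\mathbb F|\le\delta/(4M)$.

*The vertex $(s,0)$ lies in $Z$.* If $Y$ attains $\partial_j$, then
$$(Y\times\{0\})\ \cup\ \big((\mathcal N[Y]\setminus Y)\times\{0,\dots,T\}\big)$$
meets every input–output path, as one sees by tracing the path backward. Hence $|Z|\le M+(T+1)\partial_j$.

Call a vertex *live* if some path from it to an output avoids $Z$, endpoints included. No input is live. Define
$$X_t:=\{j\}\cup\{i\in J':(i,t')\text{ is live for some }t'>t\}.$$
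These sets decrease with $t$, so $X_{t-1}=X_t$ for at least $T-M+1$ values of $t\in\{1,\dots,T\}$.

If $i\in\mathcal N[X_t]$, then $(i,t)$ is an output or has an edge to a live vertex. It is therefore live or in $Z$. For $t=0$ this gives $X_0\times\{0\}\subseteq Z$. For $t\ge1$, a live vertex $(i,t)$ has $i\in X_{t-1}$. So whenever $X_{t-1}=X_t$, the set $Z$ has at least $\partial(X_t)$ vertices at time $t$.

If $\partial(X_t)>\partial_j$ at all such times, then
$$|Z|\ge(T-M+1)(\partial_j+1)>M+(T+1)\partial_j,$$
because $T\ge M(\partial_j+2)$. This is impossible. So some $X_t$ attains $\partial_j$, whence $s\in X_t\subseteq X_0$ and $(s,0)\in Z$.

*Decoding.* No edge enters $(s,0)$, so $Z\setminus\{(s,0)\}$ meets all paths from the other inputs to the outputs. Splitting each path at its first vertex in this set shows that the other columns of $A$ have rank at most $|Z|-1$. When $\operatorname{rank}A\ge|Z|$, some combination of rows therefore isolates the column $(s,0)$.

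Thus $(1,y_s,\dots,y_s^d)$ lies in the span of the packets known to $j$, and $y_s$ is a root of its polynomial. A union bound over $j$ finishes the proof. $\blacksquare$

### Proof of Lemma 2

Among any $b+1$ received values, one is nonfaulty. By induction, all nonfaulty values stay in $I=[I^-,I^+]$.

We claim that $\alpha_i^-\le\alpha_j^+$ for all $i,j\in J'$ after $M$ rounds. Suppose instead that $\alpha_j^+<\tau<\alpha_i^-$. Let $U$ be the set of nonfaulty nodes whose initial weight is at least $\tau$, and let $U':=J'\setminus U$. Define the closure of a set by repeatedly adding nonfaulty nodes that have at least $b+1$ in-neighbors in it. This process ends within $M$ steps.

After $M$ rounds, every node in the closure of $U$ has $\alpha^+\ge\tau$, and every node in the closure of $U'$ has $\alpha^-<\tau$. The complements of these closures in $J'$ contain $j$ and $i$, respectively, and are therefore cohesive. They are also disjoint, since they lie in $U'$ and $U$. This is a contradiction.

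Hence some $\tau\in I$ satisfies $\alpha_j^-\le\tau\le\alpha_j^+$ for all $j\in J'$. All midpoints lie in $[(I^-+\tau)/2,(I^++\tau)/2]$. $\blacksquare$

## Appendix B: Proof of Lemma 3

Let $\omega(t):=\min\{Lt^2,t\}$. For any $x>0$ and $t=1/(x\sqrt n)$, comparing $x$ with the four terms in (1) shows that
$$x-\rho(n)\quad\text{and}\quad x-\omega(t)\min\{1,Pt^2/n\}\quad\text{have the same sign.}\tag{2}$$
Together with $\epsilon\ge m^{-1/2}$, this gives
$$\theta\le1,\qquad a\ge\max\{P,\kappa\},\qquad\frac{\beta^2}{am}=\kappa,\qquad\omega(\theta)\min\{1,\kappa/m\}\le2\epsilon.\tag{3}$$

We use two standard inequalities. If $\pi\propto e^{-V}$ on $W$ with $V$ $a$-strongly convex, the transportation inequality [24] states that every probability measure $\nu$ satisfies
$$\mathsf W(\nu,\pi)\le\sqrt{2\,\mathrm{KL}(\nu\|\pi)/a}.\tag{4}$$
For bounded $g$, the Gibbs variational inequality states that
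$$\mathbb E_\nu g\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^g.\tag{5}$$

*Stability.* Let $S$ and $\tilde S$ differ in one sample. By (4),
$$a\,\mathsf W(q_S,q_{\tilde S})^2\le\mathrm{KL}(q_S\|q_{\tilde S})+\mathrm{KL}(q_{\tilde S}\|q_S)=\beta(\mathbb E_{q_S}-\mathbb E_{q_{\tilde S}})(F_{\tilde S}-F_S)\le\frac{2\beta}m\mathsf W(q_S,q_{\tilde S}).$$
So this distance is at most $2\beta/(am)$. Exchanging one sample with an independent copy gives $\mathbb E_S\mathbb E_{q_S}(F-F_S)\le2\beta/(am)$. Since $\mathbb E_S\mathbb E_q(F-F_S)=0$, we obtain
$$\mathbb E_S\big[\mathrm{KL}(q_S\|q)+\mathrm{KL}(q\|q_S)\big]=\beta\,\mathbb E_S(\mathbb E_{q_S}-\mathbb E_q)(F-F_S)\le2\kappa.\tag{6}$$
Markov's inequality now gives the first assertion of the lemma.

*Risk of distributions near $q$.* Put $V:=\beta F+\frac a2\|\cdot\|^2$. By convexity and a change of variables,
$$\int_We^{-V(w)+(V(w)-V(w^*))/2}dw\le\int_We^{-V((w+w^*)/2)}dw\le2^P\int_We^{-V}.$$
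Apply (5) with $\pi=q$ and $g=(V-V(w^*))/2$. Since $V-V(w^*)\ge\beta\Delta-a/2$, every $\nu$ satisfies
$$\mathbb E_\nu\Delta\le\frac{2\mathrm{KL}(\nu\|q)+2P\log2+a/2}\beta\le2\epsilon\Big(1+\frac{\mathrm{KL}(\nu\|q)}\kappa\Big).\tag{7}$$

*The score.* Let $\nu$ be the Gibbs density of the typical block. By (7), $\mathbb E_\nu\Delta\le10\epsilon$. For a test pair $(S,S')$ and all $x$ with $\|x-\bar x\|\le1/\Lambda$, inequality (5) gives
$$\sigma(x)\le\mathrm{KL}(\nu\|q_S)+\frac\kappa\epsilon\big(\mathbb E_\nu F_{S'}-\min_WF_{S'}\big)+1.\tag{8}$$

The first term equals $\mathrm{KL}(\nu\|q)+\mathrm{KL}(q\|q_S)+\beta(\mathbb E_\nu-\mathbb E_q)(F_S-F)$. Its expectation is at most $6\kappa$ by (6).

Since $\nabla F(w^*)=0$, we have
$$\mathbb E\|\nabla F_{S'}(w^*)\|^2\le1/m\le\epsilon^2.\tag{9}$$
Convexity gives $\min_WF_{S'}\ge F_{S'}(w^*)-2\|\nabla F_{S'}(w^*)\|$. The second term of (8) therefore has expectation at most $12\kappa$.

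The right side of (8) is nonnegative, does not depend on $x$, and has mean at most $19\kappa$. Markov's inequality completes the proof. $\blacksquare$

## Appendix C: Proof of Lemma 4

Take $c_0:=2\cdot10^7$ and let $\mathcal B:=\{w\in W:\Delta(w)>c_0\epsilon\}$. We first show that, with probability at least $0.9$,
$$u(\mathcal B)\le3e^{-500\kappa}.\tag{10}$$
Let $\mathcal A:=\{w\in W:\Delta(w)\le400\epsilon\}$. Call a point *near* if it is within $34\theta$ of $\mathcal A$, and *far* otherwise. These sets do not depend on the data.

*Far points.* By (6) and (7), $\mathbb E_S\mathbb E_{q_S}\Delta\le6\epsilon$. Two applications of Markov's inequality give $q_S(\mathcal A)\ge1/2$ with probability at least $0.97$. On this event, apply (4) to $q_S$ conditioned on $\mathcal A$ and to $q_S$ conditioned on the far set, if the latter has positive mass. The triangle inequality gives
$$34\theta\le\sqrt{2\log2/a}+\sqrt{2\log(1/q_S(\mathrm{far}))/a}.$$
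Since $a\theta^2=\kappa\ge1$, we get $q_S(\mathrm{far})\le e^{-500\kappa}$.

*Near points.* Define
$$B(w,z):=f(w,z)-f(w^*,z)-\langle\nabla f(w^*,z),w-w^*\rangle.$$
This function has mean $\Delta(w)$ over $z$. It is nonnegative and $L$-smooth on $\mathbb R^P$, so $\|\nabla B\|^2\le2LB$. For $w,w'\in W$ at distance $t$, it follows that
$$B(w,z)\le B(w',z)+t\sqrt{2LB(w',z)}+Lt^2/2\le2B(w',z)+Lt^2.$$
Also $B(w,z)\le B(w',z)+2t$. Therefore $B(w,z)\le2B(w',z)+2\omega(t)$.

Put $\tau:=2\cdot34^2\,\omega(\theta)$ and $Y_w(z):=\min\{B(w,z),\tau\}$. Let $w\in\mathcal B$ be near, and let $w'$ be its closest point in $\mathcal A$. Then $Y_w(z)\ge B(w,z)-2B(w',z)$, so
$$\mathbb EY_w\ge(c_0-800)\epsilon.$$

If $\kappa\ge m$, then (3) gives $\tau\le4624\epsilon$, and no such $w$ exists. Otherwise (3) gives $\tau\le4624\,\epsilon m/\kappa$. Let $\hat Y_w$ be the average of $Y_w$ over $S'$. The multiplicative Chernoff bound gives
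$$\Pr(\hat Y_w\le\mathbb EY_w/2)\le\exp\big(-m\,\mathbb EY_w/(8\tau)\big)\le e^{-504\kappa}.$$
The density $q_S$ is independent of $S'$. By Fubini's theorem and Markov's inequality, the near points of $\mathcal B$ with $\hat Y_w\le\mathbb EY_w/2$ have $q_S$-mass at most $e^{-500\kappa}$, except with probability $e^{-4}$.

By (9), $\|\nabla F_{S'}(w^*)\|\le6\epsilon$ except with probability $1/36$. Every other near point of $\mathcal B$ then satisfies
$$F_{S'}(w)-\min_WF_{S'}\ge F_{S'}(w)-F_{S'}(w^*)\ge\hat Y_w-12\epsilon\ge500\epsilon,$$
so $u(w)\le e^{-500\kappa}q_S(w)$ there. Since $u\le q_S$ everywhere, the three contributions prove (10). The failure probability is at most $0.03+e^{-4}+1/36<0.1$.

*From mass to score.* Assume (10), and let $\Delta(x)>(c_0+1)\epsilon$. Because $\Delta$ is 1-Lipschitz, $x$ is at distance more than $\epsilon$ from the compact convex set $W\setminus\mathcal B$. So there is a unit vector $v$ such that $\psi(w):=\langle v,w-x\rangle+\epsilon$ is negative on that set.

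The function $\Phi(y):=u(\{\psi\ge y\})$ is continuous, nonincreasing and at most one. It is log-concave by Prékopa's theorem, and $\Phi(0)\le3e^{-500\kappa}$. If $\Phi(0)>0$, a tangent to $\log\Phi$ at zero provides $h\ge0$ with $\Phi(y)\le\Phi(0)e^{-hy}$ for all $y$. For $t>0$,
$$\int_We^{t\langle v,w-x\rangle}u(w)\,dw=e^{-t\epsilon}\int_{\mathbb R}te^{ty}\Phi(y)\,dy.\tag{11}$$
We choose $\xi=tv$ in the definition of $\sigma$ as follows.

- If $h=0$, the total mass of $u$ is at most $\Phi(0)$. Take $t=0$.
- If $0<h\le2\Lambda$, take $t=h/2$. Using $\Phi(y)\le\min\{1,\Phi(0)e^{-hy}\}$ bounds (11) by $2\sqrt{\Phi(0)}$.
- If $h>2\Lambda$ or $\Phi(0)=0$, take $t=\Lambda$. Each half-line contributes at most one to the last integral, so (11) is at most $2e^{-\Lambda\epsilon}$.

In each case the integral in the score is at most $2\sqrt3\,e^{-250\kappa}\le e^{-248\kappa}$. $\blacksquare$

## Appendix D: Proof of Lemma 5

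We use the following consequence of [25]. Let $V$ be convex and $H$-Lipschitz on the unit ball. With $\mathrm{poly}(P,H,1/\gamma)$ operations and evaluations of $V$, one can sample from the density proportional to $e^{-V}$ to total variation error $\gamma$. At the same cost, one can estimate $\int_We^{-V}$ within a factor two with probability $1-\gamma$. All densities below have this form with $H\le\beta+a+\kappa/\epsilon+\Lambda=\mathrm{poly}(N,P)$.

For a proposal, estimate each coordinate of the mean of $q_S$ to within $1/(2\Lambda\sqrt P)$ by a median of sample averages. Project the result onto $W$ and round toward zero to the grid. The total error is at most $1/\Lambda$.

For a score, note that the maximand is concave in $\xi$. Its gradient is $x-\mathbb Ew$, where $w$ has density proportional to $e^{\langle\xi,w\rangle}u(w)$. One sample therefore gives an unbiased gradient of norm at most two. Averaged projected stochastic gradient ascent with $O(\Lambda^2)$ steps has expected gap at most $0.1$, and hence gap at most one with probability $0.9$. Taking $\gamma$ polynomially small makes the total effect of inexact sampling at most $0.01$.

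At the resulting $\xi$, estimate the unnormalized integral and the normalizer of $q_S$, each within a factor two. Compute $\min_WF_{S'}$ to within $\epsilon$ by the projected subgradient method. With probability at least $0.85$, the error in the score is at most $1+2\log2+\kappa\le4\kappa$.

Medians of repeated runs reduce the failure probabilities exponentially. Each node draws the randomness for a test pair once and uses it for every candidate. There are $\exp(O(P\log(2NP)))$ candidates, so polynomially many repetitions allow a union bound over all nodes, blocks and candidates. $\blacksquare$

## Appendix E: Proof of Theorem 3

The notation in this appendix is local. Let $n:=M^2N$ and $\rho:=\rho(n)\le1$, and let $A$ be a sufficiently large absolute constant.

**Case 1: $\rho\le A/\sqrt{MN}$.** Here $R(n)\le A/\sqrt{MN}$. Put $\gamma:=1/(4\sqrt{MN})$, let $z\in\{-1,1\}$ have mean $\pm\gamma$, and take
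$$f(w,z):=-z\langle e_1,w\rangle/2+\gamma\|w\|^2/4.$$
Then $\Delta(w)=\gamma\|w\mp e_1\|^2/4$. The two laws of all $MN$ samples have relative entropy at most $3MN\gamma^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. Under one of them, a given node therefore has $\Delta\ge\gamma/4$ with probability at least $1/3$, even if no node misbehaves.

**Case 2: $\rho>A/\sqrt{MN}$.** Put $\theta:=1/(\rho\sqrt n)\le1$. By (2),
$$\rho=\omega(\theta)\min\{1,P\theta^2/n\}.\tag{12}$$
In particular $\rho\le P\theta^3/n$, so
$$P\ge P\theta^2\ge\rho^2n^{3/2}\ge A^2M^2.\tag{13}$$
Set
$$h:=\theta/64,\qquad p:=\min\{1/2,\ Ph^2/(8MN)\},\qquad Q:=\lceil2e^{2pMN}\rceil\le3e^{Ph^2/4}.$$

*The instances.* An instance consists of vectors $\mu,a_1,\dots,a_Q\in\mathbb R^P$. A sample is a pair $z=(x,\mathcal C)$. Here $x=\mu+g$ with $g\sim\mathcal N(0,I/P)$, and $\mathcal C$ is the intersection of the half-spaces $\{w:\langle a_l,w\rangle\le h\}$ over a random set of indices. Each index is selected independently with probability $p$.

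Let $\Pi$ be the projection onto the ball of radius four. Let $H(t):=Lt^2/4$ for $t\le1/L$, and $H(t):=t/2-1/(4L)$ otherwise, so that $H\ge\omega/4$. Define
$$f(w,z):=-\frac{\langle\Pi x,w\rangle}{16}+\frac\rho{16}\|w\|^2+H(\operatorname{dist}(w,\mathcal C)).$$
The last term is a Moreau envelope of $\operatorname{dist}(\cdot,\mathcal C)/2$, so it is convex, $1/2$-Lipschitz and $L/2$-smooth. Hence $f$ is convex and $L$-smooth, with gradient norm at most one on $W$.

By symmetry, $\mathbb E\,\Pi x=\chi\mu$ for a scalar $\chi$. The Jacobian of $\Pi$ lies between $0$ and $I$ and equals $I$ inside the ball. Since $\Pr(\|g\|<2)\ge3/4$, integrating along the segment from $0$ to $\mu$ gives $\chi\in[3/4,1]$ whenever $\|\mu\|\le2$.

Call an instance *regular* if $\rho/2\le\|\mu\|\le2\rho$ and $\langle a_l,\mu/\|\mu\|\rangle\le h$ for all $l$. A regular instance has minimizer $w^*=\chi\mu/(2\rho)\in W$, and
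$$\Delta(w)=\frac\rho{16}\|w-w^*\|^2+\mathbb E\,H(\operatorname{dist}(w,\mathcal C)).\tag{14}$$

*One execution with $M$ explanations.* Draw $\mu\sim\mathcal N(0,\rho^2I/P)$ and $a_l\sim\mathcal N(0,I/P)$ independently. Generate datasets for all $M$ nodes and run the algorithm, obtaining $w_1,\dots,w_M$. Let $v_j$ be the sum of node $j$'s noise vectors $g$, divided by $\sqrt N$. Then $v_j\sim\mathcal N(0,I/P)$.

Define *world $j$* by declaring node $j$ Byzantine and replacing $a_{l^*}$ with $v_j$, where $l^*$ is the first index selected by none of the $MN$ samples. If there is no such index, leave the instance unchanged. The replacement alters no dataset, so all worlds share the same execution.

Condition on $\mu$, on all index selections, and on the noise of the nodes other than $j$. The modified list $(a_l)$ still consists of independent $\mathcal N(0,I/P)$ vectors, so it is independent of these variables. Consequently, given the instance of world $j$, the nonfaulty samples are i.i.d. from that instance. Node $j$ realizes world $j$ by drawing its dataset from its conditional law given the instance and the other datasets. This is a valid attack.

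*A correlation.* Let $\bar v:=M^{-1}\sum_jv_j$ and $\zeta:=\bar v-(\theta/\rho)\mu$. The cross-covariance of $\zeta$ with each observed $x$ is
$$\Big(\frac1{M\sqrt N}-\theta\rho\Big)\frac IP=0.$$
By joint Gaussianity, $\zeta$ is independent of all the observed $x$. It is therefore independent of the datasets and of $w:=w_1$. Its covariance is at most $2I/P$.

Consider the event that all of the following hold:

- Some index is never selected.
- $\rho/2\le\|\mu\|\le2\rho$, and $\|v_j\|\le2$ for all $j$.
- Every $a_l$ and every $v_j$ has inner product at most $h$ with $\mu/\|\mu\|$.
- $\langle w,\zeta\rangle\ge-\theta/32$.

The first fails with probability at most $(1-e^{-2pMN})^Q\le e^{-2}$. By Chebyshev's inequality and the Gaussian tail bound, the others fail with probabilities at most $4(M+1)/P$, $(Q+M)e^{-Ph^2/2}$ and $2048/(P\theta^2)$. By (13), the event has probability at least $1/2$ when $A$ is large. On it, the instances of all worlds are regular.

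*Some world fails.* Put $\epsilon_0:=2^{-33}\rho$. Say that a world *fails* if a nonfaulty output has excess risk above $\epsilon_0$, or if two nonfaulty outputs are more than $\epsilon_0$ apart. Suppose the event above holds and no world fails.

Since $M\ge3$, every pair of nodes is nonfaulty in some world. Hence all outputs are within $\epsilon_0$ of $w$, and $\Delta(w)\le2\epsilon_0$ in every world. By (14), $\|w-w^*\|\le1/64$. Therefore
$$\langle w,\mu\rangle\ge\frac{3\rho}{32}-\frac\rho{32}=\frac\rho{16},\qquad\langle w,\bar v\rangle=\frac\theta\rho\langle w,\mu\rangle+\langle w,\zeta\rangle\ge\frac\theta{32}.$$
Some $j$ thus has $\langle w,v_j\rangle\ge\theta/32$. In world $j$, a fresh sample includes the half-space of $v_j$ with probability $p$, and $w$ is at distance at least $\theta/128$ from that half-space. By (12) and (14),
$$\Delta(w)\ge pH(\theta/128)\ge2^{-15}\min\{1,P\theta^2/n\}\cdot2^{-16}\omega(\theta)=2^{-31}\rho>2\epsilon_0.$$
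This is a contradiction.

So for some $j$, world $j$ has a regular instance and fails with probability at least $1/(2M)$. Averaging over instances gives a fixed regular instance with at least this failure probability. Since $R(n)=\rho$ in this case, the theorem follows. $\blacksquare$
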